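# Minimax Smoothing Spline Estimation for Skew-Symmetric Densities with Unimodal Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A skew-symmetric density is determined by a symmetric density, the kernel, and a skew function. Chang, Su and Chi (2020) obtained the Hellinger rate $n^{-m/(2m+1)}$ for the $m$th order smoothing spline estimator of the skew function, on a bounded interval and at the true location and scale. In this article, we work on the whole real line and determine the minimax squared Hellinger risk for every unimodal kernel, every sample size and every bound on the roughness. The formula is explicit and is exact up to constant factors free of the kernel and an additive term of order $(\log n)/n$. A penalized likelihood spline attains it without knowing the roughness. For bounded kernels, the location and scale may also be unknown within polynomially growing ranges, and so may Student degrees of freedom within a compact range. Heavy tails change the rate: for the cubic spline and the Cauchy kernel, the risk is of order $n^{-4/7}$ instead of $n^{-4/5}$. Finally, for a fixed nonconstant skew function and under regularity conditions, the profile likelihood procedure recovers the skew function itself at the rate available with known location and scale.

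Key words and phrases: Bracketing entropy, Hellinger distance, Minimax risk, Profile likelihood, Skew-symmetric distribution, Smoothing spline.

JEL classification: C13, C14.

## 1. Introduction

Asymmetric data often arise when a symmetric population is observed through a selection mechanism. The skew-normal distribution of Azzalini [1] is the best known model of this kind, and Wang *et al.* [21] extended it to the skew-symmetric (SS) densities

$$\frac2\sigma f_\gamma\Big(\frac{x-\mu}{\sigma}\Big)\,\pi\Big(\frac{x-\mu}{\sigma}\Big).$$

Here the kernel $f_\gamma$ is a symmetric pdf with shape parameter $\gamma$, and the skew function satisfies $0\le\pi\le1$ and $\pi(x)+\pi(-x)=1$. The usual kernels are the normal, Student's $t$, Cauchy, Laplace, logistic and uniform. All are unimodal, and only the last has bounded support. We write $\theta=(\mu,\sigma,\gamma)$.

For unknown $\pi$, Ma *et al.* [10] constructed locally efficient estimators of $(\mu,\sigma)$, Ma and Hart [11] used local likelihood, and Frederic [6] used penalized B-splines. Chang *et al.* [5] fitted a smoothing spline to $g=\operatorname{logit}\pi$. Their Theorem 1, derived from van de Geer [19], bounds the Hellinger error by $O_P(\lambda)(1+I(g^*))$ when the smoothing parameter $\lambda$ is at least of order $n^{-m/(2m+1)}$, where $I(g^*)$ is the roughness of the true function. That theorem concerns the interval $[-0.5,0.5]$, the logistic link and the true value of $\theta$, and it has no accompanying lower bound.

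Unbounded designs have been studied in related problems. Kohler *et al.* [8] retained the classical regression rate under a moment condition. Nickl and Pötscher [14] bounded the bracketing entropy of Sobolev balls under moment conditions. Pathak *et al.* [15] found design-dependent minimax risks for linear observations with additive noise. Bilodeau *et al.* [3] found minimax rates for conditional densities, up to logarithmic factors, under the least favorable design. These results do not give the risk for a specified SS kernel. There $g$ may be unbounded while $\pi$ is bounded, and this saturation decides the rate when the tails are heavy.

We give three results. Theorem 1 is a finite-sample bound on the whole line that covers unknown $\theta$, general links, a data-driven $\lambda$ and misspecification. Theorem 2 is a matching lower bound for each unimodal kernel. Theorem 3 bounds the error of the skew function when location and scale are estimated by the profile likelihood of [5].

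Section 2 defines the estimators and states the upper bound. Section 3 treats optimality and the profile likelihood, Section 4 works out the usual kernels, and Section 5 concludes. Proofs are in the appendices.

## 2. Method

Fix an integer $m\ge1$ and a link $H$. We require $H$ to be a cdf with a continuous, positive and even density, and $\sqrt H$ to be Lipschitz. The logistic, normal, Laplace and Cauchy cdf's qualify. Unless stated otherwise, a kernel is a symmetric pdf that is nonincreasing in $|x|$, and $c,C$ denote positive constants depending only on $m$ and $H$.

Let $W_m$ consist of the functions on $\mathbb R$ with $g^{(m-1)}$ locally absolutely continuous and
$$I^2(g)=\int_{\mathbb R}[g^{(m)}(x)]^2dx<\infty ,$$
and let $W_{mO}$ be its odd members. No bound is placed on $g$ itself. For $g\in W_{mO}$, put
$$f_\theta(x)=\frac1\sigma f_\gamma\Big(\frac{x-\mu}\sigma\Big),\qquad p_{\theta,g}(x)=2f_\theta(x)\,H\Big(g\Big(\frac{x-\mu}\sigma\Big)\Big).$$
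Let $P_n$ be the empirical measure of $n$ independent observations with law $P$, and let $l(\theta,g)=-P_n\log p_{\theta,g}$.

The loss is $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. For two SS densities with the same $\theta$ and kernel $f$, it reduces to a distance between the skew functions,
$$h_f^2(\pi,\pi')=\int f\,(\sqrt\pi-\sqrt{\pi'})^2 .$$

Our bounds are expressed through two quantities, defined for any density $f$:
$$D_f(\lambda)=\int\min\Big\{\Big(\frac{f(x)}{\lambda^2}\Big)^{1/(2m)},\,nf(x)\Big\}dx,\qquad \rho_f(M)=\inf_{\lambda>0}\Big\{\lambda^2M^2+\frac{D_f(\lambda)}n\Big\}.\tag{1}$$
The function $D_f$ counts degrees of freedom. The first entry of the minimum is the reciprocal of the local bandwidth of a spline, as identified by Silverman [17]. The second prevents a region from contributing more degrees of freedom than observations. By dominated convergence, $D_f$ is continuous and nonincreasing, with limits $n$ at zero and $0$ at infinity. In particular, $\rho_f\le1$.

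Given a parameter set $\Theta$ and a constant $\kappa$, consider the criterion
$$l(\theta,g)+\lambda^2I^2(g)+\kappa D_{f_\gamma}(\lambda)/n.\tag{2}$$
We use two estimators.

1. For given $\lambda$, minimize (2) over $\Theta\times W_{mO}$, and call the fitted density $\hat p_\lambda$.
2. Minimize (2) over $\lambda>0$ as well, and call the fitted density $\hat p$.

Throughout, a minimizer is any measurable choice within $1/n$ of the infimum. If $\gamma$ is known, the last term of (2) does not affect $\hat p_\lambda$. If $\theta$ is known and $H$ is logistic, $\hat p_\lambda$ is the spline fit of [5] with the penalty taken over $\mathbb R$.

The parameter set enters through one condition.

**(A)** $\Theta$ is a union of $N$ sets $\Theta_k$, and there are functions $u_k$ with $\int u_k\le1+1/n$ and $f_\theta\le u_k$ for all $\theta\in\Theta_k$.

For known $\theta$, this holds with $N=1$. Section 4 shows that it holds with $\log N=O(\log n)$ for every fixed bounded kernel on
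$$\Theta_n=\{(\mu,\sigma):|\mu|\le n,\ 1/n\le\sigma\le n\}.$$
The same is true for Student kernels with unknown degrees of freedom in a compact subset of $(0,\infty)$.

**Theorem 1.** *There is a constant $\kappa_0\ge1$, depending only on $m$ and $H$, with the following property. Assume (A), let $\kappa\ge\kappa_0$, and put $b=\log(enN)$.*

*(a) Let the true density be $p^*=p_{\theta^*,g^*}$, with $\theta^*\in\Theta$, $g^*\in W_{mO}$ and kernel $f=f_{\gamma^*}$. For every $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*
$$h^2(\hat p_\lambda,p^*)\le2\lambda^2I^2(g^*)+\frac{2\kappa D_f(\lambda)+C(b+t)}n\quad\text{for all }\lambda>0,\tag{3}$$
$$h^2(\hat p,p^*)\le2\kappa\rho_f(I(g^*))+\frac{C(b+t)}n.\tag{4}$$

*(b) For an arbitrary true density $p$, with $\mathrm{KL}$ the Kullback-Leibler divergence,*
$$\mathrm E\,h^2(\hat p,p)\le2\inf_{\theta\in\Theta,\,g\in W_{mO}}\big\{\mathrm{KL}(p,p_{\theta,g})+\kappa\rho_{f_\gamma}(I(g))\big\}+\frac{Cb}n .$$

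*(c) If $\theta$ is known and $f$ is any symmetric pdf supported in $[-0.5,0.5]$, unimodal or not, then (a) and (b) hold with $D_f(\lambda)$ replaced everywhere by $\lambda^{-1/m}$.*

The proof is given in Appendix A. Part (c) recovers the rate of [5]. Indeed, if $\lambda^{-1}=O_P(n^{m/(2m+1)})$, then (3) gives the error $O_P(\lambda)(1+I(g^*))$ in $h_f$. This distance dominates the unweighted one of [5] when $f$ is bounded away from zero on the interval. Since (3) is simultaneous in $\lambda$, it also applies at any value selected from the data.

## 3. Optimality and Profile Likelihood

### 3.1 The Minimax Risk

For a known $\theta$ with kernel $f$, define
$$R_n(f,M)=\inf_{\tilde p}\ \sup_{g\in W_{mO},\,I(g)\le M}\mathrm E\,h^2(\tilde p,p_{\theta,g}),$$
where the infimum is over all estimators.

**Theorem 2.** *For every unimodal kernel $f$, every $M>0$ and every $n\ge1$,*
$$c\,\rho_f(M)-C\frac{\log(en)}n\ \le\ R_n(f,M)\ \le\ C\rho_f(M)+C\frac{\log(en)}n .$$

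The constants do not depend on $f$, and no moment or smoothness condition on $f$ is needed. The lower bound remains valid when $\theta$ is unknown. Hence, if $\log N=O(\log n)$, the estimator $\hat p$ loses only a constant factor and $O((\log n)/n)$ against the best procedure that knows $\theta$ and $M$.

To read off the rate, let $\lambda_n$ be the unique solution of
$$D_f(\lambda)=n\lambda^2.\tag{5}$$

**Corollary 1.** *Fix a unimodal kernel $f$ and $M>0$. As $n\to\infty$, we have $R_n(f,M)\asymp\lambda_n^2$, and $\hat p_{\lambda_n}$ attains this order. Moreover,*
$$n^{m/(2m+1)}\lambda_n\to\Big(\int f^{1/(2m)}\Big)^{m/(2m+1)}\in(0,\infty].\tag{6}$$
*Thus $R_n(f,M)=O(n^{-2m/(2m+1)})$ if and only if $\int f^{1/(2m)}<\infty$. If $f(x)\asymp(1+|x|)^{-\nu-1}$ for some $\nu>0$, then*
$$R_n(f,M)\asymp\begin{cases}n^{-2m/(2m+1)},&\nu>2m-1,\\ \{(\log n)/n\}^{2m/(2m+1)},&\nu=2m-1,\\ n^{-2m\nu/(2m\nu+2m-1)},&\nu<2m-1.\end{cases}$$

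Both results are proved in Appendix B. The choice (5) involves no unspecified constant and can be computed from the kernel alone.

### 3.2 Estimating the Skew Function by Profile Likelihood

When $\theta$ is unknown, Theorem 1 concerns the whole density. We now isolate the skew function. Fix the kernel and let $\theta=(\mu,\sigma)$. Let $\hat g_\theta$ minimize $l(\theta,g)+\lambda^2I^2(g)$ over $W_{mO}$, and put $\hat\pi_\theta=H(\hat g_\theta)$. As in [5], let $\hat\theta$ minimize the unpenalized profile $l(\theta,\hat g_\theta)$, here over $\Theta_n$.

We impose a standard condition on the parametric model in which $g^*$ is known.

**(R)** There are a ball $U$ about $\theta^*$ and a function $\Lambda$ with $\sup_{\theta\in U}\int\Lambda^2p_{\theta,g^*}<\infty$ and
$$|\log p_{\theta,g^*}-\log p_{\theta',g^*}|\le\Lambda\,|\theta-\theta'|\qquad(\theta,\theta'\in U).$$

**Theorem 3.** *Let $f$ be a continuous, positive, unimodal kernel with a positive characteristic function. Fix $\theta^*$ and $g^*\in W_{mO}$ satisfying (R), and let $\pi^*=H(g^*)$. Let $\lambda\to0$ be nonrandom with $\lambda_n=O(\lambda)$.*

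*(a) For every consistent estimator $\tilde\theta$,*
$$h_f(\hat\pi_{\tilde\theta},\pi^*)=O_P(|\tilde\theta-\theta^*|+\lambda).$$

*(b) If $g^*\not\equiv0$, then*
$$|\hat\theta-\theta^*|+h_f(\hat\pi_{\hat\theta},\pi^*)=O_P(\lambda).$$

The proof is in Appendix C. When $\int f^{1/(2m)}<\infty$, part (b) with $\lambda=\lambda_n$ gives the rate $n^{-m/(2m+1)}$ with location and scale estimated. When $\lambda=o(n^{-1/4})$, part (a) supplies, in the distance $h_f$, the rate condition of Murphy and van der Vaart [13] that motivated Theorem 1 of [5].

## 4. Case Study

### 4.1 Checking the Conditions

For (A), let $f$ be bounded with maximum $f(0)$. On the cell $|\mu-\mu_0|\le\eta\sigma_0$, $\sigma_0\le\sigma\le(1+\eta)\sigma_0$, unimodality gives
$$f_\theta(x)\le\frac1{\sigma_0}f\Big(\frac{(|x-\mu_0|-\eta\sigma_0)_+}{(1+\eta)\sigma_0}\Big).$$
The right side has integral $1+\eta+2\eta f(0)$. With $\eta^{-1}=n(1+2f(0))$, polynomially many such cells cover $\Theta_n$.

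For Student kernels with $\nu$ in a compact range and $\nu_0\le\nu\le\nu_0+\eta$, the formula for the density gives
$$f_\nu(x)\le(1+O(\eta))\,f_{\nu_0}\big(x\sqrt{\nu_0/(\nu_0+\eta)}\big).$$
This majorant is unimodal, with integral $1+O(\eta)$. Applying the previous construction to it, with $\eta$ a small multiple of $1/n$, proves (A) with $\log N=O(\log n)$.

For Theorem 3, the normal, logistic, Laplace and Student kernels have positive characteristic functions, since they are normal scale mixtures. Take the logistic link and $m\ge2$. Then $\log H$ is Lipschitz, and Taylor's formula gives $g^{*\prime}(x)=O((1+|x|)^{m-3/2})$. So (R) holds for every $g^*\in W_{mO}$ under the first three kernels, with $\Lambda$ of polynomial growth. It also holds for every $g^*$ under Student kernels with $\nu>2m-1$, with $\Lambda$ a multiple of $(1+|x|)^{m-1/2}$. For smaller $\nu$, boundedness of $xg^{*\prime}(x)$ is sufficient.

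### 4.2 The Cubic Spline

Table 1 lists the rates of Corollary 1 for $m=2$.

Table 1: Order of the minimax squared Hellinger risk for $m=2$.

| Kernel | Order of $R_n(f,M)$ |
|---|---|
| Normal, logistic, Laplace, uniform, $t_\nu$ with $\nu>3$ | $n^{-4/5}$ |
| $t_3$ | $\{(\log n)/n\}^{4/5}$ |
| $t_2$ | $n^{-8/11}$ |
| Cauchy | $n^{-4/7}$ |

By Theorem 1, a single estimator $\hat p$ attains the Student rates over any compact range of $\nu$, without knowing $\mu$, $\sigma$, $\nu$ or $M$.

## 5. Concluding Remarks

For unimodal kernels, the integral in (1) determines the difficulty of estimating a smooth skew function, and the smoothing spline attains the resulting rate. For the density, estimating a parameter that satisfies (A) with $\log N=O(\log n)$ adds at most a term of order $(\log n)/n$.

We have not optimized the constants, including $\kappa_0$, and we do not prove that cross-validation selects a $\lambda$ of the optimal order. Theorem 3 is pointwise in $g^*$ and does not assert asymptotic normality of $\hat\theta$. Its part (b) excludes $g^*\equiv0$, where singular information and slower rates can occur already in parametric submodels [7].

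## Appendix A. Proof of Theorem 1

Write $\mathcal E(\epsilon)$ for the logarithm of the number of brackets of $L^2$ width $\epsilon$ needed to cover a given class. We show that, for any true density $p$, with probability at least $1-e^{-t}$,
$$\tfrac12h^2(p,p_{\theta,g})\le P_n\log\frac p{p_{\theta,g}}+C_1\rho_{f_\gamma}(I(g))+\frac{C(b+t)}n\quad\text{for all }(\theta,g)\in\Theta\times W_{mO}.\tag{7}$$
Here $C_1\ge1$ depends only on $m$ and $H$. The division into classes with a complexity penalty follows Barron *et al.* [2]. Within a class, we replace the densities by majorants that agree in the tails, so that the tails contribute no entropy. Lemmas 1 and 2 are proved after the main argument.

*Step 1: classes.* Put $G(x)=g((x-\mu)/\sigma)$. Then $I^2(G)=\sigma^{1-2m}I^2(g)$ and $D_{f_\theta}(\lambda)=D_{f_\gamma}(\lambda\sigma^{1/2-m})$, so
$$\rho_{f_\theta}(I(G))=\rho_{f_\gamma}(I(g)).$$
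The map $y\mapsto\min\{ay^{1/(2m)},y\}$ is 1-Lipschitz for every $a>0$. Hence $|\rho_f(M)-\rho_{\tilde f}(M)|\le\int|f-\tilde f|$ for any two densities.

For $k\le N$ and $1\le K\le n$, let class $(k,K)$ consist of the pairs $(\theta,g)$ with $\theta\in\Theta_k$ and
$$K=\min\{n,\ \lfloor n\rho_{f_\gamma}(I(g))\rfloor+3\}.$$
Fix a nonempty class. Put $\delta^2=K/n$ and $u=u_k$, and let $f_0=f_{\theta_0}$ for some fixed $\theta_0\in\Theta_k$. By (A), $\int|f_\theta-f_0|\le2/n$ on $\Theta_k$.

Suppose $K<n$, and choose $\lambda_0$ with $D_{f_0}(\lambda_0)=K$. Every member of the class has $\rho_{f_0}(I(G))<\delta^2$. Thus some $\lambda$ satisfies both $D_{f_0}(\lambda)<K$ and $\lambda I(G)<\delta$. This $\lambda$ exceeds $\lambda_0$, and so $I(G)\le M:=\delta/\lambda_0$.

The set $B=\{nf_0>(f_0/\lambda_0^2)^{1/(2m)}\}$ is empty or a bounded interval centered at $\mu_0$. With $A=\int_Bf_0^{1/(2m)}$, we have $K=\lambda_0^{-1/m}A+n\int_{B^c}f_0$. Therefore
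$$AM^{1/m}\le K\delta^{1/m},\qquad\int_{B^c}f_0\le\delta^2.\tag{8}$$
If $K=n$, take $B=\emptyset$. The second inequality in (8) still holds.

*Step 2: majorants.* For each member of the class, define
$$q_G=2f_0H(G)1_B+2f_01_{B^c}+2(u-f_0).$$
Then $p_{\theta,g}\le2uH(G)\le q_G\le2u$. Also $2f_0H(G)\le p_{\theta,g}+2(u-f_\theta)$, so that
$$\int(q_G-p_{\theta,g})\le\frac4n+2\delta^2\le6\delta^2.\tag{9}$$

*Step 3: entropy.* If $B$ is empty or a point, there is only one majorant up to null sets. Otherwise, let $\mathcal P_j$ divide each half of $B$ into $2^j$ intervals with equal integrals of $f_0^{1/(2m)}$. For $J\in\mathcal P_j$, let $a_J$ be the endpoint nearer to $\mu_0$, and let $F(x)$ be the integral of $f_0^{1/(2m)}$ over the segment between $a_J$ and $x$. Unimodality gives $|x-a_J|f_0(x)^{1/(2m)}\le F(x)$ on $J$. With $dQ=f_0\,dx$, it follows that
$$\int_J|x-a_J|^{2m-1}dQ\le\int_JF^{2m-1}|F'|\,dx\le(A2^{-j})^{2m}.$$
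So Lemma 1 applies.

Pointwise, $\sqrt{q_G}$ is a nondecreasing function of $\sqrt{H(G)}$ with Lipschitz constant $\sqrt{2f_0}\,1_B$. By Lemma 1 and (8), the functions $\sqrt{q_G}$ therefore satisfy, in $L^2(dx)$,
$$\mathcal E(\epsilon)\le C\{1+K(\delta/\epsilon)^{1/m}+\log_+(1/\epsilon)\}\le V(1+\delta/\epsilon),\qquad V=C(K+\log n).$$

*Step 4: proof of (7).* Apply Lemma 2 with $t+\log N+K$ in place of $t$. It suffices to apply it to a countable set of the functions $G$ that is dense under uniform convergence on $\bar B$, since both sides of its conclusion pass to such limits. By (9),
$$h^2(p,p_{\theta,g})\le2h^2(p,q_G)+6\delta^2,$$
and $\log(p/q_G)\le\log(p/p_{\theta,g})$. Since $K\le n\rho_{f_\gamma}(I(g))+3$, this gives the inequality in (7) throughout the class. The exceptional probabilities sum to at most $e^{-t}\sum_{K\ge1}e^{-K}<e^{-t}$, which proves (7).

*Step 5: conclusion.* For $0<a\le1$, we have $D_f(a\lambda)\le a^{-1/m}D_f(\lambda)$. Taking $a^2=\eta/C_1$ shows that, for $0<\eta\le1$ and all $\lambda$ and $M$,
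$$C_1\rho_f(M)\le\eta\lambda^2M^2+C_1(C_1/\eta)^{1/(2m)}D_f(\lambda)/n.\tag{10}$$
Set $\kappa_0=C_1^{1+1/(2m)}$ and $\eta=1$. On the event (7), for all $(\theta,g,\lambda)$, the quantity $\frac12h^2(p,p_{\theta,g})$ is at most the criterion (2) plus $P_n\log p+C(b+t)/n$.

Comparing the criterion at the estimator with its value at $(\theta^*,g^*,\lambda)$ gives (3). For $\hat p$ the comparison holds with every $\lambda$, which gives (4). For (b), compare with an arbitrary fixed $(\theta,g,\lambda)$, integrate the tail bound in $t$, and use $\mathrm E\,P_n\log(p/p_{\theta,g})=\mathrm{KL}(p,p_{\theta,g})$.

For (c), standardize so that $(\mu,\sigma)=(0,1)$, and take $u=f_0=f$. When $K<n$, take $\lambda_0=K^{-m}$, $B=[-0.5,0.5]$ and $dQ=\frac12(1+f)\,dx$. Divide each half of $B$ into $2^j$ intervals of equal $Q$-mass. Each has length and mass at most $2^{-j}$. Thus Lemma 1 applies and (8) holds with $A=1$. Since $f\,dx\le2\,dQ$, the rest of the proof is unchanged. □

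The first lemma uses the multiscale polynomial approximation of Birman and Solomyak [4]. Integrals of a power of the weight also appear in the entropy estimates of Lifshits and Linde [9]. Here we additionally need brackets and must allow an unbounded polynomial part.

**Lemma 1.** *Let $Q$ have mass at most one and a positive density on a bounded interval $B$. Let $\mathcal P_j$, $j\ge0$, be nested partitions of $B$ into $2^{j+1}$ intervals, with $\mathcal P_0$ the two halves. Let $a_J$ be the endpoint of $J$ nearer to the center of $B$. Suppose that*
$$\int_J|x-a_J|^{2m-1}dQ\le(A2^{-j})^{2m}\qquad(J\in\mathcal P_j,\ j\ge0).$$
*Then, for $M>0$, the class $\{\sqrt{H(G)}:G\in W_m,\ I(G)\le M\}$ satisfies, in $L^2(Q)$,*
$$\mathcal E(\epsilon)\le C\{1+A(M/\epsilon)^{1/m}+\log_+(1/\epsilon)\}.$$

*Proof.* Norms are in $L^2(Q)$, and a subscript $J$ restricts a norm or a roughness to $J$. Put $\epsilon_j=M(A2^{-j})^m$. Let $k\ge0$ be the least integer with $\epsilon_k\le\epsilon$, so that $2^k\le1+2A(M/\epsilon)^{1/m}$.

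On each $J\in\mathcal P_j$, let $T_jG$ be the Taylor polynomial of $G$ of degree $m-1$ at $a_J$. In particular, $T_0G$ is a single polynomial on $B$. The Cauchy-Schwarz inequality gives
$$|G-T_jG|(x)\le I_J(G)\,|x-a_J|^{m-1/2}\qquad(x\in J),$$
and hence $\|G-T_jG\|\le\epsilon_j$.

For $1\le j\le k$, the difference $T_jG-T_{j-1}G$ lies in a ball of radius $2\epsilon_{j-1}$ in a space of dimension $m2^{j+1}$. By the volume bound, this ball has a $2^{j-k}\epsilon_k$-net of log-cardinality at most $C2^j(k-j+1)$. Adding one element from each net produces at most $\exp(C2^k)$ piecewise polynomials $v$ on $\mathcal P_k$. For every $G$, one of them satisfies $\|T_kG-T_0G-v\|\le2\epsilon_k$.

For $J\in\mathcal P_k$, let $\chi_J^2$ be the sum of squares of an orthonormal basis of the polynomials of degree less than $m$ on $J$. Each such polynomial $w$ satisfies $|w|\le\|w\|_J\chi_J$, and $\|\chi_J\|_J^2=m$. Consequently, on $J$,
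$$|G-T_0G-v|\le\beta_J\big\{(A2^{-k})^{-m}|x-a_J|^{m-1/2}+\chi_J\big\},$$
where
$$\beta_J^2=(A2^{-k})^{2m}I_J^2(G)+\|T_kG-T_0G-v\|_J^2,\qquad\sum_J\beta_J^2\le5\epsilon_k^2 .$$
The function in braces has norm at most $1+\sqrt m$ on $J$. Round each $\beta_J^2$ up to an integer multiple of $5\epsilon_k^2/2^{k+1}$. These $2^{k+1}$ integers sum to at most $2^{k+2}$, so there are at most $\exp(C2^k)$ possibilities. We have thus found at most $\exp(C2^k)$ pairs $(v,E)$ with $\|E\|\le C\epsilon$ such that every $G$ satisfies
$$|G-T_0G-v|\le E\tag{11}$$
for one of the pairs.

Now fix $v$. We bracket the functions $\sqrt{H(w)}$, where $w$ is $v$ plus an arbitrary polynomial of degree less than $m$. Divide each $J\in\mathcal P_k$ into $L=\lceil\epsilon^{-2}\rceil$ cells of equal $Q$-mass. At both ends of each cell, using the polynomial that represents $w$ on $J$, record the signs in $\{-,0,+\}$ of
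$$w^{(i)}\quad(1\le i<m)\qquad\text{and}\qquad w-H^{-1}(s^2/L^2)\quad(1\le s<L).$$
These are at most $L'=2^{k+1}(L+1)(L+m)$ affine functions of the $m$ free coefficients. An arrangement of $L'$ hyperplanes in $\mathbb R^m$ has at most $(2L'+1)^m$ faces, so this bounds the number of sign patterns.

Fix a pattern. Call a cell regular if each derivative has the same sign at its two ends. Downward induction from the constant $w^{(m-1)}$ shows that $w$ is monotone on a regular cell. There the pattern places $\sqrt{H(w)}$ between two multiples of $1/L$ in $[0,1]$, whose difference is at most $2/L$ plus the variation of $\sqrt{H(w)}$ on the cell. On the other cells, use the bounds $0$ and $1$.

The closure of an irregular cell contains a zero of a derivative that is not identically zero. So each $J$ has at most $m^2$ irregular cells. The variation of $\sqrt{H(w)}$ on $J$ is at most $m$. The squared $L^2(Q)$ width of the bracket is therefore at most $(m^2+m+2)/L\le C\epsilon^2$.

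Widen these brackets by $CE$ on each side and truncate them to $[0,1]$. By (11) and the Lipschitz property of $\sqrt H$, they cover the class. Their width is at most $C\epsilon$, and their log-cardinality is at most $C(2^k+\log L)$. Rescaling $\epsilon$ completes the proof. □

The second lemma adapts the usual Hellinger argument for likelihoods [12, 19] to functions that need not integrate to one.

**Lemma 2.** *Let the observations have density $p$, let $n^{-1/2}\le\delta\le1$, and let $V\ge n\delta^2$. Consider a countable class of functions $q\ge0$ with $\int q\le1+6\delta^2$, whose square roots satisfy $\mathcal E(\epsilon)\le V(1+\delta/\epsilon)$ in $L^2(dx)$ for all $\epsilon>0$. With probability at least $1-e^{-t}$, every $q$ in the class satisfies*
$$h^2(p,q)\le P_n\log(p/q)+C(V+t)/n .$$

*Proof.* We use the following inequality of Massart [12, Theorem 6.8 and Corollary 6.9]. Suppose that a countable class of functions $\psi$ satisfies $P|\psi|^i\le i!\,r^2/2$ for all integers $i\ge2$. Suppose also that, for each $\epsilon>0$, it is covered by $e^{\mathcal E(\epsilon)}$ brackets whose widths $\Delta$ satisfy $P\Delta^i\le i!\,\epsilon^2/2$ for all $i\ge2$. Then, with probability at least $1-e^{-y}$,
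$$\sup_\psi(P_n-P)\psi\le C\Big\{\frac1{\sqrt n}\int_0^r\sqrt{\mathcal E(\epsilon)}\,d\epsilon+\frac{(1+r)\mathcal E(r)}n+r\sqrt{\frac yn}+\frac yn\Big\}.\tag{12}$$

Put $\psi_q=\log\{(\sqrt q+\sqrt p)/(2\sqrt p)\}$ and $d_q^2=2h^2(p,q)$, and note that $d_q<4$. The arithmetic-geometric mean inequality and $\log x\le x-1$ give
$$\psi_q\ge\tfrac14\log(q/p),\qquad P\psi_q\le\tfrac12\Big(\int\sqrt{pq}-1\Big)\le\tfrac14(6\delta^2-d_q^2).\tag{13}$$

For functions $v,w\ge0$, let $\Delta=|\log\{(v+\sqrt p)/(w+\sqrt p)\}|$. For $i\ge2$,
$$2\Delta^i/i!\le(e^\Delta-1)^2\le(v-w)^2/p .$$
Thus $\{\psi_q:d_q\le r\}$ satisfies both hypotheses of (12), with brackets induced by those of $\sqrt q$. For $r\ge\delta$, the entropy integral is at most $3r\sqrt V$, and $\mathcal E(r)\le2V$.

Apply (12) with $r=2^j\delta$ and $y=t+j+1$, for all $j\ge0$. The exceptional probabilities sum to less than $e^{-t}$. For a given $q$, take the least $j$ with $d_q\le r$. Then $r\le2d_q+\delta\le9$ and $(j+1)/n\le r\delta$. Hence
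$$(P_n-P)\psi_q\le C\Big\{r\sqrt{\frac{V+t}n+r\delta}+\frac{V+t}n+r\delta\Big\}\le\frac{d_q^2}8+\frac{C(V+t)}n ,$$
where the last step uses Young's inequality and $\delta^2\le V/n$. Combining this with (13) proves the lemma. □

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The upper bound is Theorem 1(b) with $N=1$ and $\kappa=\kappa_0$.

For the lower bound, take $(\mu,\sigma)=(0,1)$ and put $K=n\rho_f(M)/2\in(0,n)$. Choose $\lambda$ with $D_f(\lambda)=K$. By (1),
$$\lambda^2M^2\ge K/n.\tag{14}$$
Let $\tau$ be the integrand of $D_f(\lambda)$. It is nonincreasing on $(0,\infty)$, with integral $K/2$ there. Put $\ell=(n\lambda^2)^{1/(2m-1)}$. There is a finite $\xi\ge0$ such that
$$\tau=(f/\lambda^2)^{1/(2m)}>1/\ell\ \text{ on }(0,\xi),\qquad\tau=nf\le1/\ell\ \text{ on }(\xi,\infty).$$
We construct smooth functions $0\le\varphi\le1$, supported in nonoverlapping bounded intervals of $[0,\infty)$, such that $w=\int\varphi^2f$ satisfies
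$$nw\ge1/6,\qquad I^2(\varphi)\le Cw/\lambda^2.\tag{15}$$

*The tail.* The set $(\xi,\infty)$ contains at least $\frac13\int_\xi^\infty\tau-1$ nonoverlapping bounded intervals with $\int\tau=3$. Each has length at least $3\ell$. On each, let $\varphi$ rise from zero to one over the first length $\ell$, remain at one, and fall to zero over the last length $\ell$. Each ramp has $f$-mass at most $1/n$, so $w\ge1/n$. Also $I^2(\varphi)\le C\ell^{1-2m}=C/(n\lambda^2)$. Thus (15) holds.

*The center.* Starting at zero, mark off $k=\lfloor\int_0^\xi\tau\rfloor$ consecutive intervals $J_j$ with $\int_{J_j}\tau=1$. Their lengths satisfy $\ell_1\le\dots\le\ell_k\le\ell$. Hölder's inequality on $J_1$ gives $1\le\ell_1^{2m-1}/\lambda^2$, so $\ell_1\ge\ell/n$. Hence all but at most $\log_2n$ indices $j<k$ satisfy $\ell_{j+1}\le2\ell_j$.

For such an index, monotonicity gives $\tau\ge1/(2\ell_j)$ on $J_j$. That is,
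$$f\ge\max\{1/(2n\ell_j),\ \lambda^2(2\ell_j)^{-2m}\}\quad\text{on }J_j .$$
Take $\varphi$ supported in $J_j$ and equal to one on its middle third, with $I^2(\varphi)\le C\ell_j^{1-2m}$. Again (15) holds.

The total number $k_0$ of functions satisfies
$$K/6-3-\log_2n\le k_0\le K/2.\tag{16}$$
If $k_0=0$, this already gives the asserted bound. Otherwise, normalize each function to $\psi_j=\varphi_j/\sqrt{nw_j}$. Then
$$0\le\psi_j\le\sqrt6,\qquad\int\psi_j^2f=1/n,\qquad I^2(\psi_j)\le C/(n\lambda^2).$$

For $\omega\in\{0,1\}^{k_0}$, put
$$g_\omega(x)=a\sum_j\omega_j\{\psi_j(x)-\psi_j(-x)\},\qquad p_\omega=2fH(g_\omega).$$
By (14) and (16), a sufficiently small $a=a(m,H)>0$ ensures $I(g_\omega)\le M$ and $|g_\omega|\le1$. The derivative of $\sqrt H$ is bounded above and away from zero on $[-1,1]$. Writing $|\omega-\omega'|$ for the Hamming distance, we obtain
$$ca^2|\omega-\omega'|/n\le h^2(p_\omega,p_{\omega'})\le Ca^2|\omega-\omega'|/n .$$
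Reduce $a$ so that $Ca^2\le1/8$. The laws of the sample at neighboring vertices then have total variation distance at most $(2nh^2)^{1/2}\le1/2$.

Under this condition, Assouad's lemma [18, Theorem 2.12] gives $\max_\omega\mathrm E_\omega|\hat\omega-\omega|\ge k_0/4$ for every estimator $\hat\omega$. Given $\tilde p$, let $p_{\hat\omega}$ be a nearest vertex in $h$. Then $h(\tilde p,p_\omega)\ge h(p_{\hat\omega},p_\omega)/2$. Therefore $R_n(f,M)\ge ck_0/n$, and (16) completes the proof. □

*Proof of Corollary 1.* Write $\lambda_n=a_nn^{-m/(2m+1)}$. Equation (5) says that $a_n$ solves
$$a^2=\int\min\{a^{-1/m}f^{1/(2m)},\ n^{2m/(2m+1)}f\}.$$
The right side is nonincreasing in $a$, and it increases with $n$ to $a^{-1/m}\int f^{1/(2m)}$. This proves (6). In particular, $(\log n)/n=o(\lambda_n^2)$.

Monotonicity of $D_f$ gives
$$\min(M^2,1)\,\lambda_n^2\le\rho_f(M)\le(M^2+1)\lambda_n^2 .$$
The first assertion now follows from Theorem 2 and (3).

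Let $f(x)\asymp(1+|x|)^{-\nu-1}$. The case $\nu>2m-1$ follows from (6). In the other cases, by monotonicity it suffices to exhibit $\lambda$ with $D_f(\lambda)\asymp n\lambda^2$. Define $y$ by $y^{(\nu+1)(2m-1)/(2m)}=n\lambda^{1/m}$. For $y\ge1$,
$$D_f(\lambda)\asymp\lambda^{-1/m}\int_1^yx^{-(\nu+1)/(2m)}dx+ny^{-\nu}.$$
If $\nu<2m-1$, this is of order $ny^{-\nu}$, and $\lambda^2=n^{-2m\nu/(2m\nu+2m-1)}$ gives $y^{-\nu}=\lambda^2$. If $\nu=2m-1$, it is of order $\lambda^{-1/m}(1+\log y)$, and $\lambda^2=\{(\log n)/n\}^{2m/(2m+1)}$ gives the required balance. □

## Appendix C. Proof of Theorem 3

In this appendix, constants may also depend on $f$, $\theta^*$ and $g^*$. Put
$$h_\theta=h(p^*,p_{\theta,\hat g_\theta}),\qquad Z_\theta=\lambda^2I^2(\hat g_\theta),\qquad\Delta_\theta=l(\theta,\hat g_\theta)-l(\theta^*,g^*).$$
Since $\lambda_n=O(\lambda)$, both $D_f(\lambda)/n$ and $(\log n)/n$ are $O(\lambda^2)$. The kernel is bounded, so Section 4.1 applies. By (7) and (10), for each fixed $\eta\in(0,1]$,
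$$\tfrac12h_\theta^2\le\Delta_\theta+\eta Z_\theta+O_P(\lambda^2)\quad\text{uniformly on }\Theta_n.\tag{17}$$

Let $z_\theta=\log(p_{\theta,g^*}/p^*)$. Since $Pe^{z_\theta}=1$ and $e^z-1-z\le z^2(1+e^z)/2$, condition (R) gives
$$h^2(p^*,p_{\theta,g^*})\le\mathrm{KL}(p^*,p_{\theta,g^*})\le C|\theta-\theta^*|^2\qquad(\theta\in U).\tag{18}$$
For a finite-dimensional class with a square integrable Lipschitz envelope, the bracketing maximal inequality [20, Example 19.7 and Corollary 19.35] gives
$$\mathrm E\sup_{\theta\in U,\,|\theta-\theta^*|\le r}|(P_n-P)z_\theta|\le Cr/\sqrt n .$$
Apply Markov's inequality at level $r^2/4$ for $r=2^jL/\sqrt n$, $j\ge0$. With probability at least $1-C/L$, we obtain $|(P_n-P)z_\theta|\le|\theta-\theta^*|^2+L^2/n$ on $U$. Together with (18) and the definition of $\hat g_\theta$, this shows that
$$\Delta_\theta+Z_\theta\le-P_nz_\theta+\lambda^2I^2(g^*)+1/n\le C|\theta-\theta^*|^2+O_P(\lambda^2)$$
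uniformly on $U$. Combining this with (17) at $\eta=1/2$ yields
$$h_\theta^2+Z_\theta\le C_2|\theta-\theta^*|^2+O_P(\lambda^2)\quad\text{uniformly on }U\cap\Theta_n.\tag{19}$$
Since $h_f(\hat\pi_\theta,\pi^*)\le h_\theta+h(p^*,p_{\theta,g^*})$, part (a) follows from (18) and (19).

For (b), we have $\theta^*\in\Theta_n$ for large $n$. Hence
$$\Delta_{\hat\theta}\le\Delta_{\theta^*}+1/n\le\lambda^2I^2(g^*)+2/n .$$
By (17), for each fixed $\eta\in(0,1]$,
$$\tfrac12h_{\hat\theta}^2\le\eta Z_{\hat\theta}+O_P(\lambda^2).\tag{20}$$
Comparing $\hat g_\theta$ with the zero function shows that $Z_\theta\le\log2+1/n$ for all $\theta$. Since $\eta$ is arbitrary, (20) implies $h_{\hat\theta}\to0$ in probability.

By Lemma 3 below, with probability tending to one, $|\hat\theta-\theta^*|\le C_3h_{\hat\theta}$ and $\hat\theta\in U$. Inserting (19) in (20) gives
$$\tfrac12h_{\hat\theta}^2\le\eta C_2C_3^2h_{\hat\theta}^2+O_P(\lambda^2).$$
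The constants $C_2$ and $C_3$ do not depend on $\eta$, so we may choose $\eta$ with $\eta C_2C_3^2\le1/4$. Then $h_{\hat\theta}$ and $|\hat\theta-\theta^*|$ are $O_P(\lambda)$, and part (a) completes the proof. □

The last lemma rests on the fact that the law of $|X-\mu|/\sigma$ does not depend on the skew function. This invariance also underlies the estimators of [10] and the characteristic function method of Potgieter and Genton [16].

**Lemma 3.** *Let $f$ be as in Theorem 3 and let $g^*\not\equiv0$. There are $c_3,C_3>0$ such that, for all $\theta\in\mathbb R\times(0,\infty)$ and $g\in W_{mO}$,*
$$h(p^*,p_{\theta,g})\le c_3\quad\Longrightarrow\quad|\theta-\theta^*|\le C_3\,h(p^*,p_{\theta,g}).$$

*Proof.* Take $\theta^*=(0,1)$ without loss of generality, and let $X\sim p^*$. For $y>0$, put $\Gamma_y(\theta)=P(|X-\mu|\le\sigma y)$. Under $p_{\theta,g}$ the same event has probability $\Gamma_y(\theta^*)$. Since total variation is at most $\sqrt2\,h$,
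$$\sup_{y>0}|\Gamma_y(\theta)-\Gamma_y(\theta^*)|\le\sqrt2\,h(p^*,p_{\theta,g}).\tag{21}$$

First suppose that $h(p^*,p_{\theta_k,g_k})\to0$. By (21), $|X-\mu_k|/\sigma_k$ converges in law to $|X|$. Along a subsequence with $|\mu_k|\to\infty$, this variable would equal $(|\mu_k|/\sigma_k)(1+o_P(1))$ and could not have a continuous limit law. Hence $\mu_k$ is bounded, and then $\sigma_k$ is bounded away from zero and infinity.

At any limit point $(\mu,\sigma)$, the variables $|X-\mu|/\sigma$ and $|X|$ have the same law. With $\hat f$ the characteristic function of $f$,
$$\mathrm E\cos s(X-\mu)=\hat f(\sigma s),\qquad\mathrm E\cos sX=\hat f(s).$$
If $\mu\ne0$, choose $s$ with $\cos(s\mu)=-1$. This gives $\hat f(\sigma s)=-\hat f(s)$, contrary to positivity. So $\mu=0$, and then $\sigma=1$. Thus $\theta_k\to\theta^*$.

It remains to prove the inequality for $\theta$ near $\theta^*$. Since $p^*$ is continuous, $\Gamma_y$ is continuously differentiable, and
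$$\nabla\Gamma_y(\theta^*)=2f(y)\,\big(2\pi^*(y)-1,\ y\big).$$
The ratio $(2\pi^*(y)-1)/y$ is not identically zero and tends to zero at infinity. Hence there are $y_1,y_2$ whose gradients are linearly independent. Near $\theta^*$, it follows that
$$|\theta-\theta^*|\le C\max_{i=1,2}|\Gamma_{y_i}(\theta)-\Gamma_{y_i}(\theta^*)|,$$
and (21) finishes the proof. □
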